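\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rn}{\R^n}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\newcommand{\halmos}{\rule{1ex}{1.4ex}}
\newenvironment{myproof}{\noindent {\em Proof}.\ }{\hspace*{\fill}$\halmos$\medskip}
\newcommand{\bpr}{\begin{myproof}}
\newcommand{\epr}{\end{myproof}}

\title{\LARGE \bf
Contraction with overshoot $1+\eps$ under all sums of $N$ sinusoids does not imply entrainment
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

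\maketitle

\begin{abstract}
A system that contracts uniformly in one metric under all constant inputs entrains to periodic inputs. We determine what remains of this principle when an overshoot is allowed, for systems $\dot x=-x+g(x)+u$ in dimension $n\geq2$ with $g$ smooth and compactly supported. Uniform incremental exponential stability under a family of test inputs implies entrainment for all such systems if and only if the responses of $\dot z=-z+u$ to that family are dense in measure on windows of every length. In particular, sums of $N$ sinusoids with arbitrary amplitudes and frequencies are not enough, even with overshoot $1+\eps$. We also count the sinusoids that are needed when the overshoot $K>1$ and the rate $\lambda\in(0,1)$ are fixed, $g$ is supported in the unit ball, $\|Dg\|\leq L$, and $Dg$ is $H$-Lipschitz. There is a threshold $L^*$ such that constant inputs suffice for $L<L^*$, while for $L>L^*$ the number needed is of exact order $\log H$. As $K\to1$, we have $L^*\sim\lambda(8/(3(K-1)))^{2/3}$.
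\end{abstract}

\section{INTRODUCTION}

A system entrains if, under any periodic input, all of its solutions approach one response having the period of the input. Contractive systems have this property \cite{slotine,russo}. Since one cannot examine every input, it is natural to ask whether good behavior under a smaller family of inputs is enough. Duvall and Sontag \cite{DS} gave two answers. The zero input is not enough: they found a globally exponentially stable (GES) planar system that fails to entrain to an additive sinusoid. Constant inputs are enough, provided that the system contracts uniformly under all of them in \emph{the same} metric \cite[Theorems 1 and 4]{DS}. If all additive constants are allowed, such a Riemannian metric has to be constant \cite[Theorem 2]{DS}.

Other known results fall on the same two sides. Sontag \cite{sontag09} constructed systems that reach steady states under all constant inputs and behave irregularly under a sinusoid; see \cite{NRS} for biomolecular models. Ashwin and Ceni \cite{AC} gave two globally stable maps whose alternation has infinitely many attracting solutions. On the positive side, Karafyllis and Krstic \cite{KK} showed that input-to-state stability and local exponential stability give entrainment to small inputs. The counterexamples in \cite{DS,sontag09,AC} are exposed by a single sinusoid or by an alternation of two values. They leave open whether a moderately larger family of tests would settle the matter, and whether the common metric of \cite{DS} could be replaced by metrics that nearly agree.

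We show that neither is the case, even when the two hypotheses are combined. For every $N$ and $\eps>0$ there is a smooth planar GES system that does not entrain, although it contracts at a common rate under all sums of a constant and $N$ sinusoids, all periodic inputs with $N$ steps per period, and all inputs bounded by $N$. The metric depends on the input (and on time, if the input does), but always lies between $I$ and $(1+\eps)I$.

For systems $\dot x=-x+g(x)+u$ with $g$ smooth and compactly supported, we match our counterexamples with positive results. Theorem~\ref{thm:dense} characterizes the families of inputs that certify entrainment in this class. Theorems~\ref{thm:example}--\ref{thm:threshold} treat a fixed overshoot and rate, with $g$ supported in the unit ball and given bounds $L$ and $H$ on its first and second derivatives. The constant-input criterion survives an overshoot $1+\eps$ up to a threshold value of $L$, which is of order $\eps^{-2/3}$. Beyond the threshold, order $\log H$ sinusoids are necessary and sufficient.

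\section{Background and notation}

Throughout, $n\geq2$, and a \emph{system} is an equation
\begin{equation}\label{eq:sys}
\dot x=-x+g(x)+u(t),\qquad x\in\Rn,
\end{equation}
where $g$ is $C^\infty$ with compact support. Inputs $u:[0,\infty)\to\Rn$ are measurable and locally bounded. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|\cdot\|$ for the induced matrix norm, and $\mu(B)$ for the largest eigenvalue of $(B+B^T)/2$.

\begin{definition}
The system \textit{entrains} if, for every $T>0$ and every $T$-periodic input, there is a $T$-periodic solution $x^*$ such that $|x(t)-x^*(t)|\to0$ for all solutions $x$.
\end{definition}

\begin{definition}
The system \textit{passes} a family $\cF$ of inputs with overshoot $K\geq1$ and rate $\lambda>0$, or briefly with $(K,\lambda)$, if
\[
|x(t)-y(t)|\leq Ke^{-\lambda(t-s)}|x(s)-y(s)|
\]
for all $t\geq s\geq0$ and any two solutions $x,y$ driven by the same $u\in\cF$.
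\end{definition}

We denote by $\cT_N$ the family of inputs
\[
a_0+\sum_{k=1}^N(a_k\cos\omega_kt+b_k\sin\omega_kt),
\]
with arbitrary $a_k,b_k\in\Rn$ and $\omega_k\in\R$. Thus $\cT_0$ consists of the constants. We denote by $\cS_N$ the family of periodic, piecewise constant inputs with at most $N$ pieces per period. Their periods, switching times and values are arbitrary.

Put $A(x)=-I+Dg(x)$. For a measurable path $\sigma$, let $\Phi_\sigma(t,s)$ be the transition matrix of $\dot\xi=A(\sigma(t))\xi$. Along a solution, this is the derivative of the flow. Hence passing $\cF$ with $(K,\lambda)$ is equivalent to
\begin{equation}\label{eq:var}
\|\Phi_x(t,s)\|\leq Ke^{-\lambda(t-s)},\qquad t\geq s\geq0,
\end{equation}
for all solutions $x$ with input in $\cF$.

We use two standard perturbation estimates. Suppose that $\|A_i(t)\|\leq a$ for $i=1,2$, and let $\Phi_i$ be the corresponding transition matrices. The difference $\Phi_1(T,0)-\Phi_2(T,0)$ equals
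\begin{equation}\label{eq:duhamel}
\int_0^T\Phi_1(T,t)\,(A_1(t)-A_2(t))\,\Phi_2(t,0)\,dt,
\end{equation}
and therefore
\begin{equation}\label{eq:L1}
\|\Phi_1(T,0)-\Phi_2(T,0)\|\leq e^{aT}\int_0^T\|A_1-A_2\|\,dt.
\end{equation}
If $\|\Phi_1(t,s)\|\leq Ke^{\gamma(t-s)}$ for all $t\geq s$ and $\|A_1-A_2\|\leq\eta$, then Gronwall's inequality gives
\begin{equation}\label{eq:rough}
\|\Phi_2(t,s)\|\leq Ke^{(\gamma+K\eta)(t-s)}.
\end{equation}

We also use two classical theorems.

\emph{Tur\'an--Nazarov inequality} \cite{nazarov}. There is an absolute constant $C_0\geq1$ with the following property. Let $h(t)=\sum_{k=0}^rc_ke^{\zeta_kt}$, with $c_k,\zeta_k\in\mathbb C$ and $|\mathrm{Re}\,\zeta_k|\leq1$. If $\Delta$ is a bounded interval and $E\subset\Delta$ has positive measure, then
\begin{equation}\label{eq:TN}
\sup_\Delta|h|\leq e^{|\Delta|}\left(\frac{C_0|\Delta|}{|E|}\right)^r\sup_E|h|.
\end{equation}
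This applies with $r=2N+1$ to each coordinate of $z(t)-p$, where $p\in\Rn$ and $\dot z=-z+u$ with $u\in\cT_N$. Indeed, the exponents are $0$, $-1$ and $\pm i\omega_k$.

\emph{Bernstein--Walsh theorem} \cite[Section 6.3]{ransford}. Let $E\subset\R$ be a finite union of compact intervals. Let $F$ be real on $E$ and holomorphic on a complex neighborhood of $E$, which need not be connected. Then there are $C>0$, $\varrho\in(0,1)$ and real polynomials $Q_N$ of degree at most $N$ with $\sup_E|F-Q_N|\leq C\varrho^N$ for all $N$.

Finally, we record the usual contraction argument.

\begin{lem}\label{lem:paths}
Suppose that there are $T>0$ and $q<1$ such that $\|\Phi_\sigma(T,0)\|\leq q$ for every continuous path $\sigma$. Then the system entrains.
\end{lem}

\bpr
Cutting time into intervals of length $T$ gives \eqref{eq:var}, with some constants, for all inputs. For a periodic input, some power of the period map is then a strict contraction of $\Rn$. So the period map has a unique fixed point, and the corresponding solution attracts all others.
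\epr

\section{Losing entrainment while passing the tests}

\subsection{Finitely many Jacobians can prevent entrainment}

An unstable periodic solution might still attract all solutions, so we use a degree argument to produce a second one.

\begin{lem}\label{lem:saddle}
Suppose that there are $\tau>0$ and points $p_1,\dots,p_m$, not necessarily distinct, such that
\[
\det\left(I-e^{\tau A(p_m)}\cdots e^{\tau A(p_1)}\right)<0.
\]
Put $T=m\tau$. Then the system has at least two $T$-periodic solutions for each input in a nonempty, uniformly open set of continuous $T$-periodic inputs. This set contains trigonometric polynomials. In particular, the system does not entrain.
\end{lem}

\bpr
Choose a smooth $T$-periodic path $\sigma$ that equals $p_j$ on $((j-1)\tau,j\tau)$ for each $j$, apart from a set of small measure. By \eqref{eq:L1} we can arrange that $\det(I-\Phi_\sigma(T,0))<0$. The path $\sigma$ solves \eqref{eq:sys} for $u=\dot\sigma+\sigma-g(\sigma)$. So the period map $P$ has a fixed point at which $\det(I-DP)<0$. By the implicit function theorem, the same holds for all uniformly close $T$-periodic inputs, and these include trigonometric polynomials.

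For any such input, $P(x)-e^{-T}x$ is bounded in $x$. Hence $x-P(x)$ has degree $+1$ on large balls. The zero that we found has index $-1$, so there is another. Two distinct $T$-periodic solutions cannot converge to each other.
\epr

Next we prescribe the Jacobian at finitely many points, in the spirit of Franks' lemma \cite{franks}. A logarithmic cutoff keeps the intermediate Jacobians near a line segment.

\begin{lem}\label{lem:bump}
For $b,\eta>0$ there is a constant $C_1$ with the following property. Let $B_1,\dots,B_m$ be matrices of norm at most $b$, and let $U_j=\{x:|x-p_j|\leq\delta\}$ be disjoint balls. Then there are smooth maps $g:\Rn\to\Rn$ and $\theta:\Rn\to[0,1]$, supported in $\bigcup_jU_j$, such that:
\begin{enumerate}
\item $Dg(p_j)=B_j$ and $|g|\leq b\delta$;
\item $\|Dg(x)-\theta(x)B_j\|\leq\eta$ for $x\in U_j$;
\item $Dg$ is $(C_1/\delta)$-Lipschitz.
\end{enumerate}
\end{lem}

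\bpr
Take a smooth $\chi:\R\to[0,1]$ that is $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Put $\theta_0(y)=\chi(k^{-1}\log|y|)$ and $\theta_0(0)=1$. On $U_j$ set
\[
\theta(x)=\theta_0((x-p_j)/\delta),\qquad g(x)=\theta(x)B_j(x-p_j),
\]
and set both to zero elsewhere. The first claim is clear. The matrix $Dg-\theta B_j=B_j(x-p_j)\nabla\theta^T$ has norm at most $b\sup|\chi'|/k$, which is at most $\eta$ for large $k$. With $k$ fixed, the third claim follows by scaling.
\epr

For this $g$, let $x$ be a solution of \eqref{eq:sys}, and let $\dot z=-z+u$ with $z(0)=x(0)$. Since $\frac{d}{dt}(x-z)=-(x-z)+g(x)$, we have, whatever the input,
\begin{equation}\label{eq:shadow}
|x(t)-z(t)|\leq b\delta\qquad\mbox{for all } t\geq0.
\end{equation}

\subsection{Example of a system that passes $\cT_N$ and does not entrain}

From here to the end of Section~\ref{sec:count}, fix $K>1$ and $0<\lambda<1$. Call a real $n\times n$ matrix $B$ \emph{admissible} if $\|e^{tB}\|\leq Ke^{(1-\lambda)t}$ for all $t\geq0$, and define
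\[
L^*=\inf\{\|B\|:\ B\mbox{ is admissible and }\mu(B)>1\}.
\]
We have $1\leq L^*<\infty$. Indeed, the matrix
\[
B=\omega\begin{pmatrix}0&-K\\1/K&0\end{pmatrix},\qquad\omega>0,
\]
padded with zeros, has $\|e^{tB}\|\leq K$ and $\mu(B)=\omega(K-1/K)/2$.

Let $\cG(L,H)$ be the class of systems for which $g$ is supported in the closed unit ball, $\|Dg\|\leq L$, and $Dg$ is $H$-Lipschitz.

\begin{thm}\label{thm:example}
Let $L>L^*$. There is $\Lambda>1$ such that, for every $N\geq0$, some system in $\cG(L,\Lambda^{N+1})$ passes $\cT_N$ with $(K,\lambda)$ and does not entrain.
\end{thm}

The example is nonlinear only in two small balls. Either ball alone is harmless, but quick alternation between them is destabilizing, as is familiar for switched linear systems \cite{liberzon}. A response to $N$ sinusoids that visits both balls can spend very little time in either.

\medskip
\bpr
\emph{Step 1: the matrices.} We claim that there is a matrix $B$ with
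\[
\|B\|<L,\qquad\|e^{tB}\|\leq Ke^{\gamma t}\quad(t\geq0),
\]
for some $\gamma\in[0,1-\lambda)$, whose symmetric part has one eigenvalue greater than $1$ and $n-1$ eigenvalues less than $1$.

Start from an admissible matrix with norm less than $L$ and with $\mu>1$. Multiplying it by a number slightly less than $1$ gives $\gamma<1-\lambda$. Let $v$ be a unit top eigenvector of the symmetric part. Adding a small positive multiple of $vv^T$ makes the top eigenvalue simple, and keeps $\gamma<1-\lambda$ by \eqref{eq:rough}. A last multiplication by a number in $(0,1]$ puts $1$ strictly between the two largest eigenvalues. This proves the claim.

Let $R=2vv^T-I$, which is orthogonal, and put $B_1=B$ and $B_2=RBR$. The average $\bar B=(B_1+B_2)/2$ is block diagonal with respect to $\R v\oplus v^\perp$. Its first block is $\mu(B)>1$, and its second block $B'$ has $\mu(B')<1$. Thus $\det(I-\bar B)<0$. Since
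\[
I-e^{\tau(B_2-I)}e^{\tau(B_1-I)}=2\tau(I-\bar B)+O(\tau^2),
\]
the left side has negative determinant for small $\tau>0$.

\emph{Step 2: the system.} Choose $\eta>0$ such that $\|B\|+\eta\leq L$ and $\lambda':=1-\gamma-K\eta>\lambda$. Set
\begin{gather*}
S=\frac{\log K}{\lambda'-\lambda},\qquad
\kappa=\min\left\{\frac12,\frac{\log K}{2LC_0S}\right\},\\
\delta=\frac{\kappa^{2N+1}}{2(1+L)e^S}.
\end{gather*}
Apply Lemma~\ref{lem:bump} with $b=L$, $p_1=e_1/2$ and $p_2=-e_1/2$. The two balls are disjoint and lie in the unit ball. The resulting system belongs to $\cG(L,C_1/\delta)$, and $C_1/\delta\leq\Lambda^{N+1}$ for some $\Lambda$ independent of $N$. By Step 1 and Lemma~\ref{lem:saddle}, it does not entrain.

\emph{Step 3: the tests.} Let $x$ be a solution with $u\in\cT_N$, and let $\Delta=[s,t]$ have length at most $S$. We show that
\begin{equation}\label{eq:window}
\|\Phi_x(t,s)\|\leq Ke^{-\lambda'(t-s)}.
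\end{equation}

Suppose first that, during $\Delta$, the solution meets no ball other than $U_j$. Then $A(x)$ stays within $\eta$ of $-I+\theta(x)B_j$. The latter matrices commute. Their transition matrix over $[s',t']\subset\Delta$ is therefore
\[
e^{-(t'-s')}\exp\Big(B_j\int_{s'}^{t'}\theta(x(r))\,dr\Big),
\]
of norm at most $Ke^{(\gamma-1)(t'-s')}$. Now \eqref{eq:rough} gives \eqref{eq:window}.

Suppose instead that the solution meets both balls. Let $E_j=\{r\in\Delta:x(r)\in U_j\}$, and let $h_j=e_1^T(z-p_j)$, with $z$ as in \eqref{eq:shadow}. On $E_j$ we have $|h_j|\leq(1+L)\delta$. When $x$ is in the other ball, we have $|h_j|\geq1-(1+L)\delta\geq1/2$. If $|E_j|>0$, then \eqref{eq:TN} gives
\[
\frac12\leq e^S\Big(\frac{C_0S}{|E_j|}\Big)^{2N+1}(1+L)\delta
=\frac12\Big(\frac{C_0S\kappa}{|E_j|}\Big)^{2N+1}.
\]
Hence $|E_j|\leq C_0S\kappa\leq(\log K)/(2L)$. We have $\mu(A(x))\leq-1+L$ on $E_1\cup E_2$, and $A(x)=-I$ on the rest of $\Delta$. So $\|\Phi_x(t,s)\|\leq Ke^{-(t-s)}$, which again gives \eqref{eq:window}.

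On a window of length exactly $S$, the right side of \eqref{eq:window} equals $e^{-\lambda S}$. Cutting an arbitrary interval into such windows and one shorter window gives \eqref{eq:var}.
\epr

\section{Constant inputs, sinusoids, and entrainment}
\label{sec:count}

We now show that Theorem~\ref{thm:example} is sharp in two respects: the value $L^*$ cannot be lowered, and the second derivative must grow exponentially with $N$. We then compute $L^*$ for small overshoots.

\subsection{Boundedly many points suffice}

The following quantitative form of chattering is proved by random sampling, as in Maurey's empirical method.

\begin{lem}\label{lem:sample}
For $L,T>0$ there is $m=m(n,L,T)$ with the following property. Let $g$ be supported in the closed unit ball, with $\|Dg\|\leq L$, and let $\sigma$ be a continuous path. Put $\tau=T/m$. Then there is a path $p$, equal on each $[(j-1)\tau,j\tau)$ to a point $p_j$ with $|p_j|\leq1$, such that
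\[
\|\Phi_p(T,0)-\Phi_\sigma(T,0)\|\leq1/4.
\]
\end{lem}

\bpr
Let $a=1+L$. Take $p_j=\sigma(r_j)$, where the $r_j$ are independent and uniform in $[(j-1)\tau,j\tau)$. Put
\[
F(t)=\int_0^t\big(A(p(r))-A(\sigma(r))\big)\,dr.
\]
The contributions of the different intervals to $F(t)$ are independent and have Frobenius norm at most $2a\tau\sqrt n$. All but the last have mean zero, so the cross terms in the second moment vanish. Hence $\mathbb E\|F(t)\|\leq2aT\sqrt{n/m}$ for $t\leq T$.

Integrating \eqref{eq:duhamel} by parts bounds $\|\Phi_p(T,0)-\Phi_\sigma(T,0)\|$ by
\[
e^{aT}\Big(\|F(T)\|+2a\int_0^T\|F(t)\|\,dt\Big).
\]
The expectation of this is at most $2aT(1+2aT)e^{aT}\sqrt{n/m}$. We choose $m$ to make it at most $1/4$, and take a sample that attains this bound. Any $p_j$ outside the unit ball can be replaced by a point of the unit sphere, since $A=-I$ at both.
\epr

\subsection{The number of sinusoids needed is zero or logarithmic}

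Let $N_{\min}(L,H)$ be the least $N\geq0$ such that every system in $\cG(L,H)$ that passes $\cT_N$ with $(K,\lambda)$ entrains.

\begin{thm}\label{thm:count}
If $L<L^*$, then $N_{\min}(L,H)=0$ for all $H$. If $L>L^*$, then there are $c,C>0$, depending only on $n,K,\lambda,L$, such that for all large $H$,
\[
c\log H\leq N_{\min}(L,H)\leq C\log H.
\]
\end{thm}

\bpr
\emph{Below the threshold.} Let $L<L^*$, and suppose that the system passes $\cT_0$ with $(K,\lambda)$. Any point $p$ is an equilibrium for the input $p-g(p)$, so $B=Dg(p)$ is admissible by \eqref{eq:var}. By rescaling time, the matrix
\[
(1-\lambda)I+r\big(B-(1-\lambda)I\big)
\]
is admissible for every $r>0$. If $\mu(B)\geq1$, then for $r$ slightly greater than $1$ this matrix has $\mu>1$ and norm less than $L^*$, which is impossible. So $\mu(A(p))<0$ for all $p$. This holds uniformly because $g$ has compact support, and Lemma~\ref{lem:paths} applies.

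\emph{Lower bound.} Let $L>L^*$. By Theorem~\ref{thm:example}, $N_{\min}(L,H)>N$ whenever $\Lambda^{N+1}\leq H$.

\emph{Upper bound.} Put $a=1+L$ and $T=\lambda^{-1}\log(4K)$. Take $m$ and $\tau$ from Lemma~\ref{lem:sample}, and choose $\beta\in(0,\tau)$ with $2Lm\beta e^{aT}\leq1/8$. Let
\[
t_j=(j-1)\tau+\beta,\qquad\Delta_j=[t_j,j\tau].
\]
These intervals are disjoint, and they cover $[0,T]$ apart from a set of measure $m\beta$.

Suppose that a system in $\cG(L,H)$ passes $\cT_N$ with $(K,\lambda)$. Given a continuous path $\sigma$, take $p$ from Lemma~\ref{lem:sample}. It is enough to find a solution $x$, with input in $\cT_N$, such that
\begin{equation}\label{eq:goal}
\|\Phi_x(T,0)-\Phi_p(T,0)\|\leq1/4.
\end{equation}
Indeed, $\|\Phi_x(T,0)\|\leq1/4$ by \eqref{eq:var}, so then $\|\Phi_\sigma(T,0)\|\leq3/4$ and Lemma~\ref{lem:paths} applies.

The substitution $s=\sin(t/T)$ has an analytic inverse on $[0,T]$, and it turns polynomials of degree $N$ in $s$ into trigonometric polynomials with frequencies $k/T$, $0\leq k\leq N$. By the Bernstein--Walsh theorem, these approximate each of the $2m$ functions $\mathbf 1_{\Delta_j}$ and $e^{-t}\mathbf 1_{\Delta_j}$ at a geometric rate, uniformly on $\bigcup_i\Delta_i$.

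Let $X$ be the set of $v=(v_1,\dots,v_m)\in(\Rn)^m$ with all $|v_j|\leq L$. For $v\in X$ put
\[
Y_j(t)=g(p_j)+e^{-(t-t_j)}(v_j-g(p_j)).
\]
Note that $|g|\leq L$, because $g$ vanishes on and outside the unit sphere. Thus $p_j-Y_j$ is a combination of $1$ and $e^{-t}$ whose coefficients are affine in $v$ and bounded in terms of $L$ and $T$. Combining the approximants, we obtain $z_v\in\cT_N$, affine in $v$, with
\begin{equation}\label{eq:approx}
|z_v+Y_j-p_j|\leq C_2\varrho^N\quad\mbox{on }\Delta_j\mbox{, for all }j.
\end{equation}
Here $C_2$ and $\varrho<1$ depend only on $n,K,\lambda,L$.

Let $y_v$ solve $\dot y=-y+g(y+z_v)$ with $y(0)=0$. Then $|y_v|\leq L$, so $v\mapsto(y_v(t_1),\dots,y_v(t_m))$ maps $X$ continuously into itself. By Brouwer's theorem it has a fixed point $v$. For this $v$, the path $x=y_v+z_v$ solves \eqref{eq:sys} with $u=\dot z_v+z_v\in\cT_N$.

On $\Delta_j$, the difference $d=y_v-Y_j$ satisfies
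\[
\dot d=-d+g(x)-g(p_j),\qquad d(t_j)=0.
\]
Together with \eqref{eq:approx}, this gives
\[
|x(t)-p_j|\leq C_2\varrho^N+L\int_{t_j}^t|x(r)-p_j|\,dr.
\]
So $|x-p_j|\leq C_2e^{LT}\varrho^N$ on $\Delta_j$. By \eqref{eq:L1}, the left side of \eqref{eq:goal} is at most
\[
e^{aT}\left(2Lm\beta+THC_2e^{LT}\varrho^N\right).
\]
The first term contributes at most $1/8$. For $H\geq2$, so does the second once $N$ exceeds a constant multiple of $\log H$.
\epr

The upper bound uses only harmonics of one frequency, while the lower bound allows all frequencies. Freedom in choosing the frequencies therefore saves at most a constant factor. Step inputs behave differently: the number of steps needed is bounded independently of $H$.

\begin{proposition}\label{prop:steps}
For each $L>0$ there is $m$, depending only on $n,K,\lambda,L$, such that for every $H$, each system in $\cG(L,H)$ that passes $\cS_{2m}$ with $(K,\lambda)$ entrains.
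\end{proposition}

\bpr
Keep $T,m,\beta,\Delta_j$ and $p$ as above. From a given state, a constant input $v$ leads in time $\beta$ to $(1-e^{-\beta})v$ plus a bounded continuous function of $v$. By Brouwer's theorem, this map is onto $\Rn$. So one constant input steers the state to $p_j$ during $[(j-1)\tau,t_j]$, and the input $p_j-g(p_j)$ holds it there during $\Delta_j$. The $T$-periodic extension of this input belongs to $\cS_{2m}$, and \eqref{eq:goal} follows from \eqref{eq:L1}.
\epr

\subsection{The threshold for small overshoots}

\begin{thm}\label{thm:threshold}
For fixed $\lambda\in(0,1)$, as $K\to1^+$ and uniformly in $n\geq2$,
\[
L^*=(1+o(1))\,\lambda\left(\frac{8}{3(K-1)}\right)^{2/3}.
\]
\end{thm}

The exponent comes from a cubic term in the short-time expansion of $|e^{tC}v|$. The same term governs short-time decay in hypocoercive linear systems \cite{AAC}.

\medskip
\bpr
The matrices $C$ with $\sup_{t\geq0}\|e^{tC}\|\leq K$ form a closed cone. Let $\nu(K)$ be the maximum of $\mu(C)$ over the elements of this cone with $\|C\|\leq1$. The matrix $B=(1-\lambda)I+C$ is admissible exactly when $C$ is in the cone, and $\mu(B)>1$ exactly when $\mu(C)>\lambda$. Hence $|L^*-\lambda/\nu(K)|\leq1$, and it suffices to prove that
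\begin{equation}\label{eq:nu}
\nu(K)=(1+o(1))\left(\tfrac38\log K\right)^{2/3}.
\end{equation}
All implied constants below are absolute.

For the upper estimate, let $C$ attain $\nu=\nu(K)$. The matrix $Q=\nu I-(C+C^T)/2$ is positive semidefinite, has norm at most $2$, and has a unit null vector $v$. We have $K\geq v^Te^{tC}v\geq1+\nu t-t^2$ for $0\leq t\leq1$. Taking $t=\nu/2$ shows that $\nu\to0$ as $K\to1$.

Write $Cv=\nu v+\omega w$, with $w$ a unit vector orthogonal to $v$, and let $d=w^TQw\geq0$. Since $C^Tv=\nu v-\omega w$, the compression of $C-\nu I$ to the span of $v$ and $w$ is
\[
\begin{pmatrix}0&-\omega\\\omega&-d\end{pmatrix}.
\]
Its singular values have product $\omega^2$ and difference $d$. The larger one, $s$, is at most $1+\nu$. Consequently,
\[
\omega^2d=s(s-d)d\leq s^3/4\leq(1+\nu)^3/4.
\]
For $|t|\leq1$ we have $\xi(t):=e^{tC}v=(1+\nu t)v+t\omega w+O(t^2)$. Using $Qv=0$, we obtain
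\[
\frac{d}{dt}\log|\xi|=\nu-\frac{\xi^TQ\xi}{|\xi|^2}
\geq\nu-\frac{(1+\nu)^3}{4}t^2-O(|t|^3).
\]
Integration over $[-2\sqrt\nu,2\sqrt\nu]$ gives $\log K\geq\frac83\nu^{3/2}-O(\nu^2)$.

For the lower estimate, take a small $h>0$ and consider
\[
C_h=hI+\begin{pmatrix}0&-1/\sqrt2\\1/\sqrt2&-1/2\end{pmatrix}.
\]
Then $\mu(C_h)=h$ and $\|C_h\|\leq1+h$. In polar coordinates, solutions of $\dot\xi=C_h\xi$ have an increasing angle $\phi$, and
\[
\frac{d\log r}{d\phi}=\frac{h-\frac12\sin^2\phi}{\frac1{\sqrt2}-\frac12\sin\phi\cos\phi}.
\]
The right side is $\pi$-periodic, and its integral over a period is negative for small $h$. It is positive only on the arc $|\phi|<\arcsin\sqrt{2h}$ and its translates by $\pi\Z$. So its largest integral over an interval is its integral over that arc. This gives
\[
\log\sup_{t\geq0}\|e^{tC_h}\|=(1+o(1))\,\tfrac83h^{3/2}.
\]
The matrices $C_h/(1+h)$, padded with zeros, complete the proof of \eqref{eq:nu}.
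\epr

\section{Generalizations and comments}

\subsection{Which families of inputs certify entrainment}

We now drop the bounds $L$ and $H$, let the constants $(K,\lambda)$ be arbitrary, and consider any family $\cF$ of inputs.

\begin{definition}
Let $\cR_T$ be the set of paths $t\mapsto z(s+t)$, $t\in[0,T]$, where $s\geq0$ and $z$ is any solution of $\dot z=-z+u$ with $u\in\cF$. We call $\cF$ \textit{rich} if, for every $T>0$, the set $\cR_T$ is dense in $C([0,T],\Rn)$ for the metric of convergence in measure,
\[
d_T(z,\sigma)=\int_0^T\min\{1,|z(t)-\sigma(t)|\}\,dt.
\]
\end{definition}

A positive definite matrix $M(t,x)$ is a \emph{contraction metric of rate $\lambda$} for an input $u$ if $V(t)=\xi(t)^TM(t,x(t))\xi(t)$ satisfies $\dot V\leq-2\lambda V$ whenever $x$ solves \eqref{eq:sys} and $\dot\xi=A(x)\xi$.

\begin{thm}\label{thm:dense}
If $\cF$ is rich, then every system \eqref{eq:sys} that passes $\cF$ passes the family of all inputs, with the same constants, and entrains.

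If $\cF$ is not rich, then for every $\eps\in(0,1)$ there are a system \eqref{eq:sys} and a rate $\lambda>0$ such that:
\begin{enumerate}
\item For $u=0$, all solutions satisfy $|x(t)|\leq e^{-(1-\eps)t}|x(0)|$.
\item Each $u\in\cF$ has a contraction metric $M_u$ of rate $\lambda$ with $I\leq M_u\leq(1+\eps)I$. It is smooth and independent of $t$ when $u$ is constant. In particular, the system passes $\cF$ with $(1+\eps,\lambda)$.
\item The system does not entrain. For some periodic trigonometric polynomial input, it has two distinct periodic solutions.
\end{enumerate}
\end{thm}

For the second part, we take a path that the responses to $\cF$ cannot follow, and place small nonlinear regions along it. We arrange that a perturbation decays unless the state visits these regions at the right times. The Jacobians are rotated copies of one matrix, as in the classical example of Markus and Yamabe \cite{MY}.

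Given $T>0$, put $\Omega=\pi/T$, $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $w_\psi=(-\sin\psi,\cos\psi)^T$. Define the $\pi$-periodic family of $n\times n$ matrices
\[
B(\psi)=(I_2+\Omega J-w_\psi w_\psi^T)\oplus0_{n-2}.
\]
They satisfy $\|B(\psi)\|\leq1+\Omega$ and $\mu(B(\psi))=1$.

\begin{lem}\label{lem:lock}
For $T,\beta>0$ there is $q\in(0,1)$ with the following property. Let $\vartheta:[0,2T]\to[0,1]$ and $\psi:[0,2T]\to\R$ be measurable. Suppose that the transition matrix of
\begin{equation}\label{eq:model}
\dot\xi=\big(-I+\vartheta(t)B(\psi(t))\big)\xi
\end{equation}
over $[0,2T]$ has norm greater than $q$. Then there is $s\in[0,T)$ such that, outside a set of measure at most $\beta$,
\[
\vartheta(t)>0\quad\mbox{and}\quad\mathrm{dist}\big(\psi(t)/\Omega-(t-s),\,T\Z\big)\leq\beta.
\]
\end{lem}

\bpr
Let $q=e^{-\kappa}$, with $0<\kappa<\min\{1,2T\}$. The last $n-2$ coordinates decouple and shrink by $e^{-2T}<q$. So there is a solution $r(\cos\phi,\sin\phi)$ in the first two coordinates with $r(2T)>qr(0)$. It satisfies
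\begin{align*}
\dot r/r&=-\ell,\qquad\ell:=1-\vartheta+\vartheta\sin^2(\phi-\psi),\\
\dot\phi&=\vartheta\Omega-\vartheta\sin(\phi-\psi)\cos(\phi-\psi).
\end{align*}
Thus $\int_0^{2T}\ell\,dt<\kappa$. We also have
\[
\max\{1-\vartheta,\ \sin^2(\phi-\psi)\}\leq\ell\leq1,
\]
so $|\dot\phi-\Omega|\leq(1+\Omega)\sqrt\ell$. Choose $s\in[0,T)$ with $\phi(0)+\Omega s\in\pi\Z$. By the Cauchy--Schwarz inequality, for all $t\in[0,2T]$,
\[
\mathrm{dist}\big(\phi(t)-\Omega(t-s),\,\pi\Z\big)\leq(1+\Omega)\sqrt{2T\kappa}.
\]
Outside a set of measure at most $\sqrt\kappa$, we have $\ell\leq\sqrt\kappa<1$. At such times $\vartheta>0$ and $\mathrm{dist}(\phi-\psi,\pi\Z)\leq\frac\pi2\kappa^{1/4}$. We add the two distance bounds, divide by $\Omega$, and take $\kappa$ small.
\epr

\noindent{\em Proof of Theorem~\ref{thm:dense}}.\
Suppose that $\cF$ is rich and that the system passes it with $(K,\lambda)$. Let $\sigma$ be continuous on $[0,T]$. Solve $\dot y=-y+g(\sigma)$ with $y(0)=0$, and put $z=\sigma-y$. Choose $z_k\in\cR_T$ with $d_T(z_k,z)\to0$, and solve $\dot y_k=-y_k+g(y_k+z_k)$ with $y_k(0)=0$. Since $g$ is bounded and Lipschitz, there is a constant $C$ such that
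\[
|y_k(t)-y(t)|\leq C\int_0^t|y_k-y|\,dr+C\,d_T(z_k,z).
\]
So $y_k\to y$ uniformly, and $x_k=y_k+z_k\to\sigma$ in measure. Each $x_k$ is a shifted segment of a solution with input in $\cF$. Since $A$ is bounded and Lipschitz, \eqref{eq:var} and \eqref{eq:L1} give $\|\Phi_\sigma(T,0)\|\leq Ke^{-\lambda T}$. As $T$ and $\sigma$ are arbitrary, \eqref{eq:var} holds for all inputs, and Lemma~\ref{lem:paths} gives entrainment.

Now suppose that $\cF$ is not rich.

\emph{Step 1: the constants.} Continuous closed paths are dense for $d_T$. So there are $T,\rho>0$ and a continuous $T$-periodic path $\sigma$ such that
\begin{equation}\label{eq:gap}
d_T(z,\sigma)\geq\rho\qquad\mbox{for all }z\in\cR_T.
\end{equation}
Let $\mathrm{osc}$ denote the modulus of continuity of $\sigma$, and choose $\beta>0$ with
\[
\beta+T(2\beta+\mathrm{osc}(\beta))<\rho.
\]
Take $q$ from Lemma~\ref{lem:lock}, and set
\[
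q_1=\frac{1+q}2,\quad b=2+\Omega,\quad a=4+\Omega,\quad c=\frac{\eps}{2Te^{4aT}}.
\]
Choose $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:alpha}
4T\alpha e^{2aT}\leq q_1-q,\qquad8\alpha\leq c(1-q_1^2).
\end{equation}

\emph{Step 2: the system.} For an integer $m$, put $\tau=T/m$ and $B_j=\alpha I+B(\Omega j\tau)$, $1\leq j\leq m$. By \eqref{eq:L1}, as $m\to\infty$ the product
\[
\Pi=\left(e^{\tau(B_m-I)}\cdots e^{\tau(B_1-I)}\right)^2
\]
tends to the transition matrix of $\dot\xi=((\alpha-1)I+B(\Omega t))\xi$ over $[0,2T]$. In a frame whose first two coordinates rotate at speed $\Omega$, this equation has the constant matrix $\mathrm{diag}(\alpha,\alpha-1,\dots,\alpha-1)$. The frame makes one full turn in time $2T$. So the limit has one eigenvalue greater than $1$ and $n-1$ eigenvalues in $(0,1)$. Fix $m$ with $\det(I-\Pi)<0$.

Choose distinct nonzero points $p_j$ with $|p_j-\sigma(j\tau)|\leq\beta$. Take $\delta$ so small that the balls $U_j$ are disjoint, $(b+1)\delta\leq\beta$, and $b\delta\leq\eps|x|$ on each ball. Apply Lemma~\ref{lem:bump} with $\eta=\alpha$. Then $\|A\|\leq a$. Also $|g(x)|\leq\eps|x|$ everywhere, which gives the first property. Lemma~\ref{lem:saddle}, applied to the list $p_1,\dots,p_m$ repeated twice, gives the third.

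\emph{Step 3: decay under the test inputs.} Let $x$ be a solution with $u\in\cF$, and let $t_0\geq0$. Put $\vartheta(t)=\theta(x(t_0+t))$. Put $\psi(t)=\Omega j\tau$ when $x(t_0+t)\in U_j$, and $\psi(t)=0$ otherwise. Then
\begin{equation}\label{eq:close}
\|A(x(t_0+t))+I-\vartheta(t)B(\psi(t))\|\leq2\alpha.
\end{equation}
In particular, $\mu(A(x(t)))\leq2\alpha$ at all times.

Suppose that the transition matrix of \eqref{eq:model} over $[0,2T]$ had norm greater than $q$. Take $s$ from Lemma~\ref{lem:lock}. Outside a set of measure at most $\beta$, the point $x(t_0+t)$ lies in a ball $U_j$ for which $j\tau$ is within $\beta$ of $t-s$ modulo $T$. For $z$ as in \eqref{eq:shadow}, it follows at these times that
\begin{align*}
|z(t_0+t)-\sigma(t-s)|&\leq b\delta+\delta+\beta+\mathrm{osc}(\beta)\\
&\leq2\beta+\mathrm{osc}(\beta).
\end{align*}
Integrating over $t\in[s,s+T]$ gives $d_T(z(t_0+s+\cdot),\sigma)<\rho$, contrary to \eqref{eq:gap}. So that transition matrix has norm at most $q$. By \eqref{eq:L1}, \eqref{eq:alpha} and \eqref{eq:close},
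\begin{equation}\label{eq:q1}
\|\Phi_x(t_0+2T,t_0)\|\leq q_1.
\end{equation}

\emph{Step 4: the metrics.} For $u\in\cF$, let $x$ be the solution with $x(t)=p$, and define
\[
M_u(t,p)=I+c\int_t^{t+2T}\Phi_x(r,t)^T\Phi_x(r,t)\,dr.
\]
The choice of $c$ gives $I\leq M_u\leq(1+\eps)I$. For constant $u$, the matrix $M_u$ is smooth and does not depend on $t$. Along a solution of the variational equation,
\[
V(t)=|\xi(t)|^2+c\int_t^{t+2T}|\xi(r)|^2\,dr\leq2|\xi(t)|^2.
\]
Using $\mu(A)\leq2\alpha$, \eqref{eq:q1} and \eqref{eq:alpha}, we obtain
\[
\dot V\leq\big(4\alpha-c(1-q_1^2)\big)|\xi|^2\leq-4\alpha|\xi|^2\leq-2\alpha V.
\]
This is the second property, with $\lambda=\alpha$.
\hspace*{\fill}$\halmos$\medskip

\subsection{Sinusoids, steps, and bounded inputs together}

The family of all periodic trigonometric polynomials is rich, by the Weierstrass theorem. The next proposition, combined with Theorem~\ref{thm:dense} for $n=2$, gives the example announced in the introduction.

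\begin{proposition}
For every $N\geq1$, the union of $\cT_N$, $\cS_N$ and $\{u:\sup_t|u(t)|\leq N\}$ is not rich.
\end{proposition}

\bpr
Let $\sigma(t)=\sqrt{\max\{t-1,0\}}$ on $[0,2]$. If the union were rich, the first coordinates $z_k$ of some paths in $\cR_2$ would converge to $\sigma$ in measure. After passing to a subsequence, we may assume that they converge almost everywhere and that all the inputs fall under one of the following cases.

\emph{The inputs are in $\cT_N$.} By Egorov's theorem, $z_k\to0$ uniformly on a subset of $[0,1]$ of positive measure. Then \eqref{eq:TN} gives $z_k\to0$ on $[0,2]$, a contradiction.

\emph{The inputs are bounded by $N$.} The functions $e^tz_k(t)$ have a common Lipschitz constant, whereas $e^t\sigma(t)$ is not Lipschitz.

\emph{The inputs are in $\cS_N$, with periods at least $1/2$.} The number of switching times in $[0,2]$ is bounded, so we may assume that these times converge. On some subinterval of $(1,2)$, all $z_k$ with large $k$ then lie in the span of $1$ and $e^{-t}$. This span is closed under convergence in measure and does not contain $\sigma$.

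\emph{The inputs are in $\cS_N$, with periods less than $1/2$.} Each input has a period $P_k\in[1/4,1/2]$, and we may assume that $P_k\to P$. The functions $z_k(t+P_k)-z_k(t)$ are multiples of $e^{-t}$. Hence so is their limit in measure on $[0,3/2]$, which is $\sigma(t+P)-\sigma(t)$. But this limit vanishes on $[0,1/2]$ and is positive at $t=1$.
\epr

The assumptions $n\geq2$ and $K>1$ are both needed in our counterexamples. Passing the constants gives $\|e^{tA(p)}\|\leq Ke^{-\lambda t}$ at every point $p$. If $n=1$ or $K=1$, this forces $\mu(A(p))\leq-\lambda$, and the system entrains.

\section{Conclusion and future directions}

For the systems \eqref{eq:sys}, the passage from constant inputs to periodic inputs in \cite{DS} depends on having exactly one metric. Once any overshoot is allowed, only rich families of tests certify entrainment for the whole class. For the classes $\cG(L,H)$, with fixed overshoot and rate, constants suffice when $L<L^*$, and order $\log H$ sinusoids are necessary and sufficient when $L>L^*$.

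We have not treated the borderline case $L=L^*$, nor found the leading constant in Theorem~\ref{thm:count} or the least number of steps in Proposition~\ref{prop:steps}. Our positive results also use one input for each state variable. It would be of interest to know which families certify entrainment when there are fewer inputs than states.

\end{document}
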